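\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\crule}{\ensuremath{R_{c(S)}}}
\newcommand{\caprule}{\ensuremath{R_{\widehat{c(S)}}}}
\newcommand{\drule}{\ensuremath{R_{\|\;\|}}}

\title{Participatory Budgeting With Multiple Degrees of Projects:\\ Approximation Up to a Fraction of One Project}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In participatory budgeting with multiple degrees, each of $m$ projects can be funded at one of at most $t^*$ costs, and each voter approves a range of costs for each project. Sreedurga showed that the least total distance of an outcome from these ranges can be $(1+\epsilon)$-approximated in $O(m^3t^*\gamma/\epsilon)$ time, where $\gamma\ge 1/m$ is the variance coefficient of the instance. We give a randomized algorithm that takes time near-linear in the input plus
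\[
\Ot\big(\min\{1,\gamma\}\cdot(m/\epsilon+m^{2-\rho}/\epsilon^{\rho})\big).
\]
Here $\rho\le2$ is any achievable exponent for $(\min,+)$-convolution, and $\rho=1.834$ is known. In near-linear time plus $\Ot(m/\eta^\rho)$, we also find an outcome whose error is at most an $\eta$ fraction of the largest contribution of a single project to an optimal outcome. Costs are integers, the budget is never exceeded, and $\Ot$ hides factors polylogarithmic in the input size and the input numbers. Analogous bounds hold for the cost and cost capped utilities, and the underlying algorithm applies to every multiple-choice knapsack instance. Our main tool is a way of thinning many lists of partial outcomes whose total error grows only polylogarithmically with the number of lists.
\end{abstract}

\section{Introduction}\label{sec:intro}
Participatory budgeting (PB) lets the residents of a community decide by vote how public money is spent \cite{AS21}. In the usual approval-based model, a project is either funded at its stated cost or rejected \cite{TF19}. Many projects, however, come in cheaper and costlier versions. Sreedurga \cite{Sre23} captures this by giving each project several \emph{degrees}, each with its own cost, and by letting each voter approve a range of costs.

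The rule recommended in that work, \drule, minimizes the total distance between the allocated costs and the approved ranges. It is NP-hard to compute. Theorem~3 of \cite{Sre23} gives a $(1+\epsilon)$-approximation in $O(m^3t^*\gamma/\epsilon)$ time. The \emph{variance coefficient} $\gamma$ is the largest disutility of a degree divided by the sum, over the projects, of their least disutilities. It can be arbitrarily large. At the other extreme, it is $\Theta(1/m)$ when all the degrees have positive disutilities of the same order.

Computing this rule is a multiple-choice knapsack problem with $m$ classes and $T\le m(t^*+1)$ items. The knapsack literature therefore already gives approximation schemes with no dependence on $\gamma$. The classical dynamic programs take $\Ot(Tm/\epsilon)$ time; see Lawler \cite{Law79} and \cite[Chapter 11]{KPP04}. A scheme for the minimization form goes back to Gens and Levner \cite{GL79}, and Bringmann, Fischer and Nakos \cite[Theorem 13]{BFN26} give one that takes $\Ot(T+m/\epsilon^2)$ time. Since $(\min,+)$-convolution now has an exponent $\rho<2$ \cite{AV26,Zho26}, Chan's pairwise merging \cite{Cha18} gives $\Ot(T+m/\epsilon^\rho)$. For 0--1 knapsack, the bound $\Ot(m+1/\epsilon^2)$ of \cite{CLMZ24,Mao24} was recently improved to $\Ot(m+1/\epsilon^\rho)$ by Chen, Lian, Mao and Zhang \cite{CLMZ26}.

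None of these knapsack bounds improves when $\gamma$ is small. Yet in that case a relative error of $\epsilon$ can amount to the entire contribution of about $\epsilon m$ projects, so an organizer has reason to take $\epsilon$ below $1/m$. It is then more natural to ask for an error that is a small fraction of \emph{one} project. The difficulty is that rounding errors add up over the projects, and the usual remedy makes every table $m$ times longer.

\paragraph{Our contributions} We show that this remedy can be avoided. We give a randomized algorithm for multiple-choice knapsack whose error is $\eta$ times the largest contribution of a degree and whose running time is $\Ot(T+m/\eta^\rho)$, with a sharper bound when the optimum is small (Theorem~\ref{thm:general}). From it we obtain our main result, Theorem~\ref{thm:distance}. With $\rho=1.834$, it gives a randomized $(1+\epsilon)$-approximation for \drule\ in time near-linear in the input plus
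\[
\Ot\Big(\min\{1,\gamma\}\cdot\Big(\frac m\epsilon+\frac{m^{0.166}}{\epsilon^{1.834}}\Big)\Big).
\]
Suppose that $\epsilon\le1/m$. Then this term is smaller than $m/\epsilon^\rho$ by a factor of at least $m^{\rho-1}$ on every instance. If also $\gamma=O(1/m)$, it is smaller by a factor of $m^{\rho}$, and it is below even the term $1/\epsilon^\rho$ for 0--1 knapsack. We prove analogous results for the other two NP-hard rules of \cite{Sre23}, and we give a slower deterministic variant. Table~\ref{tab:results} compares the bounds. The classical dynamic program remains faster when $\epsilon$ is sufficiently small in terms of $T$.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Algorithm} & \textbf{Relative error $\epsilon$} & \textbf{Additive error $\eta\,q_{\max}$}\\
\midrule
Sreedurga \cite{Sre23} & $m^3t^*\gamma/\epsilon$ & $m^3t^*/\eta$\\
Classical \cite{Law79,KPP04} & $Tm/\epsilon$ & $Tm^2/\eta$\\
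Bringmann et al.\ \cite{BFN26} & $m/\epsilon^2$ & $m^3/\eta^2$\\
Chan \cite{Cha18}, with fast convolution & $m/\epsilon^\rho$ & $m^{1+\rho}/\eta^\rho$\\
Chen et al.\ \cite{CLMZ26}, 0--1 knapsack only & $1/\epsilon^\rho$ & $m^\rho/\eta^\rho$\\
\midrule
This paper, deterministic & $(m\bar\gamma/\epsilon)^\rho$ & $m^\rho/\eta^\rho$\\
This paper, randomized & $\bar\gamma\,(m/\epsilon+m^{2-\rho}/\epsilon^\rho)$ & $m/\eta^\rho$\\
\bottomrule
\end{tabular}
\caption{Running times, omitting logarithmic factors and terms near-linear in the input. Here $\bar\gamma=\min\{1,\gamma\}$, and $q_{\max}$ is the largest contribution of a degree. The additive bounds for the earlier knapsack schemes are obtained by setting $\epsilon=\eta/m$.}
\label{tab:results}
\end{table}

Our new ingredient is in Section~\ref{sec:sketch}. From a list of partial outcomes, we keep those that are locally optimal at some exchange rate between cost and disutility. Wide neighborhoods are used with a fine grid of rates, and narrow neighborhoods with a coarse grid. We show that all but a few lists can be moved to such local optima at a very small total loss.

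The closest earlier idea is the sparsification of Bringmann and Nakos \cite{BN21} for subset sum. Its errors also do not accumulate, but it concerns a single coordinate. Our use of randomness adapts known methods. Splitting into blocks and repeating within each block follows Bringmann \cite{Bri17}. Keeping windows of square-root width in a random tree follows Bringmann and Cassis \cite{BC23} and Vaughn \cite{Vau26}. Building on Pawlewicz \cite{Paw26}, Vaughn solves multiple-choice knapsack exactly in randomized time $\Ot(T+W^2\min\{m,W\})$ when the weights in each class are integers in a range of length $W$. Our additive bound for $\rho=2$ is the analogue of $T+mW^2$ for numbers of arbitrary size.

\paragraph{Organization of the paper} Section~\ref{sec:model} describes the model and the rules. Section~\ref{sec:sketch} shows how to thin lists of partial outcomes. Section~\ref{sec:complexity} gives the algorithm and applies it to each rule. Section~\ref{sec:summary} concludes.

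\section{Model}\label{sec:model}
We follow \cite{Sre23}. There are $n$ voters, a set $P$ of $m$ projects, and an integer budget $b\ge0$. Project $j$ has degrees $P_j^0,\dots,P_j^{t_j}$ with nonnegative integer costs $c_j^0,\dots,c_j^{t_j}$, where $c_j^0=0$. We write $t^*=\max_j t_j$ and $T=\sum_j(t_j+1)$. For each project $j$, voter $i$ names two of its costs $l_i(j)\le h_i(j)$. A set of degrees is \emph{valid} if it has exactly one degree of each project and total cost at most $b$.

The notation $\Ot$ hides factors polynomial in $\log n$, $\log T$ and the largest bit length of an input number, including the rational accuracy parameter.

The $(\min,+)$-convolution of sequences $f$ and $g$ is the sequence $k\mapsto\min_i(f_i+g_{k-i})$. We fix any $\rho\in[1,2]$ such that, for integer sequences of length $k$, it can be computed deterministically in time $k^\rho$ times a polynomial in $\log k$ and the bit length of the entries. The definition gives $\rho=2$. An algorithm of Liu gives $\rho=1.834$; we use it in the form stated in \cite[Lemma 3.9]{Zho26}. Infinite entries can be replaced by large integers. Sequences of lengths $k\ge k'$ can be convolved in $\Ot(k\,k'^{\rho-1})$ time by cutting the longer one into pieces.

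\subsection{The PB Rules}
Each rule assigns a nonnegative integer \emph{contribution} $q_j^t$ to every degree and evaluates a valid set $S$ by $q(S)=\sum_{P_j^t\in S}q_j^t$. With $c=c_j^t$, the contributions are as follows.
\begin{enumerate}
\item \textbf{Cost utility (\crule):} $q_j^t=c\cdot|\{i:l_i(j)\le c\le h_i(j)\}|$.
\item \textbf{Cost capped utility (\caprule):} $q_j^t=\sum_{i:\,l_i(j)\le c}\min\{c,h_i(j)\}$.
\item \textbf{Distance disutility (\drule):} $q_j^t=\sum_i\max\{0,\ l_i(j)-c,\ c-h_i(j)\}$.
\end{enumerate}
The first two rules maximize $q(S)$ and the third minimizes it. We denote the optimal value by $\OPT$ and the largest contribution by $q_{\max}$. Sorting the bounds and taking prefix sums gives all the contributions in $\Ot(nm+T)$ time.

For \drule, let $q_\sigma=\sum_j\min_t q_j^t$, so that $q_\sigma\le\OPT$. The \emph{variance coefficient} is $\gamma=q_{\max}/q_\sigma$, with $\gamma=\infty$ if $q_\sigma=0$.

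\subsection{Selections and Lists}
To treat the rules together, we represent a degree by a point $z=(x(z),y(z))$. Its \emph{cost} is $y(z)=c_j^t$. Its \emph{score} $x(z)$ is $q_j^t$ for \drule\ and $-q_j^t$ for the other two rules.

In general, a \emph{$Q$-bounded instance} consists of an integer $b$ and nonempty sets $C_1,\dots,C_m\subset\mathbb Z^2$, with $T$ points in total, whose scores all lie in $[0,Q]$ or all lie in $[-Q,0]$. A \emph{selection} picks one point from each set, and we identify it with the sum of these points. It is \emph{feasible} if its cost is at most $b$. We seek the least score $x^*$ of a feasible selection. This is the multiple-choice knapsack problem in both its forms.

A \emph{list} for $J\subseteq P$ is a subset of the Minkowski sum $\sum_{j\in J}C_j$. Each computed point has pointers to the two points it was formed from, so that selections can be recovered. The \emph{width} of a list is the difference between its largest and least scores. The \emph{mass} of $z$ is $|x(z)|$. Masses add, since all the scores have the same sign.

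We need the standard greedy solution of the linear relaxation \cite[Chapter 11]{KPP04}.

\begin{lemma}\label{lem:greedy}
For a $Q$-bounded instance, in $\Ot(T)$ time we can detect infeasibility, or find an optimal selection, or find a feasible selection $G$ and numbers $\bar x$ and $\lambda\ge1/Q$ such that
\begin{gather}
y(z)+\lambda x(z)>b+\lambda\bar x\quad\text{for every selection }z,\label{eq:dual}\\
\bar x<x^*\le x(G)\le\bar x+Q.\label{eq:gap}
\end{gather}
\end{lemma}
\begin{proof}
In each $C_j$, take the part of the lower convex hull that runs from the lexicographically least point to the first point of least cost. Start at the initial points, and traverse the edges of all these chains in order of decreasing steepness. If the first selection is feasible, it is optimal. If the last is infeasible, so is the instance.

Otherwise, some edge, of slope $-\lambda$, leads from an infeasible selection $G'$ to a feasible selection $G$. It lowers the cost by at least $1$ and raises the score by at most $Q$, so $\lambda\ge1/Q$. The selection $G'$ minimizes $y+\lambda x$ in every $C_j$. With $\bar x=x(G')$, this gives \eqref{eq:dual}, and \eqref{eq:gap} follows.
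\end{proof}

\section{Sketching Lists}\label{sec:sketch}
Fix $\eta\in(0,1]$ and a $Q$-bounded instance for which Lemma~\ref{lem:greedy} returns $G$, $\bar x$ and $\lambda$. We aim for the additive error $\eta Q$. By adding copies of $\{(0,0)\}$, we assume that $m$ is a power of two. Put $L=\log_2m+5$. Let $s^*$ be the least nonnegative integer with $2^{s^*}\ge56m(s^*+1)^2L^2/\eta$, and put
\[
\xi=28(s^*+1)^2L,\qquad w=L\xi/\eta .
\]
Then $s^*=\Ot(1)$ and $w=\Ot(1/\eta)$.

Multiply all the scores, including $\bar x$ and $x^*$, by $w/Q$, and divide $\lambda$ by the same factor. Costs remain integers. Now every input point has mass at most $w$, we have $\lambda\ge1/w$, and \eqref{eq:dual} and \eqref{eq:gap} hold with $w$ in place of $Q$. The permitted error is $L\xi\le w$. Every list has width at most $mw\le2^{s^*-1}$.

\subsection{Anchors}
We first fix the exchange rates. Let $\nu_0=2^{-s^*-1}$, which is less than $\lambda$. For each \emph{scale} $s\in\{0,\dots,s^*\}$, define the interval
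\[
I_s=\Big[\max\big\{\nu_0,\ \lambda(1-10w/2^s)\big\},\ \ \lambda(1+10w/2^s)\Big].
\]
Consider the numbers $k2^i$ with integers $i$ and $2^s\le k<2^{s+1}$. They include $\nu_0$, and the ratio of two consecutive ones lies between $1+2^{-s-1}$ and $1+2^{-s}$. Let $\Lambda_s$ be the shortest run of consecutive such numbers with $I_s\subseteq[\min\Lambda_s,\max\Lambda_s]$. Then
\begin{equation}\label{eq:rates}
|\Lambda_s|=\Ot(\min\{2^s,w\}).
\end{equation}
Indeed, $|\Lambda_s|=O(1+2^s\ln(\max I_s/\min I_s))$. The logarithm is always $\Ot(1)$, and it is at most $40w/2^s$ when $2^s>20w$.

For $\nu\ge0$, let $\preceq_\nu$ order the points lexicographically by $(y+\nu x,\ x)$. This is a total order, and it is invariant under translation.

\begin{definition}[Anchor]
A point $z$ of a list $Z$ is an \emph{anchor} of $Z$ if there are a scale $s$ and a rate $\nu\in\Lambda_s$ such that $z\preceq_\nu z'$ for all $z'\in Z$ with $|x(z')-x(z)|\le2^{s-1}$.
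\end{definition}

Anchors are \emph{hereditary}: if $z_i\in Z_i$ and $\sum_iz_i$ is an anchor of $\sum_iZ_i$, then every $z_i$ is an anchor of $Z_i$. This is because a nearby improvement of one summand is a nearby improvement of the sum.

\begin{definition}[Sketch]
A \emph{sketch} of a list $Z$ is a subset of $Z$ that contains every anchor of $Z$ and also contains, for every $z\in Z$, a point $z'$ with $x(z')\le x(z)+1$ and $y(z')\le y(z)$.
\end{definition}

\begin{lemma}\label{lem:compute}
Let $A$ and $B$ be lists for disjoint sets of projects, of widths at most $a$ and $a'$, where $a\ge a'$. A sketch of $A+B$ with $\Ot(w+a)$ points can be computed in time $\Ot\big(|A|+|B|+w+a(1+a')^{\rho-1}\big)$.
\end{lemma}
\begin{proof}
For each scale $s$, put every point $z$ of $A$ and of $B$ into the bucket $\lfloor x(z)/2^{s-2}\rfloor$ of its list, and compute the convex hull of each bucket. For each $\nu\in\Lambda_s$, find the $\preceq_\nu$-least point of each bucket by binary search on its hull. Then, for every integer $k$, output the $\preceq_\nu$-least sum of a point of $A$ and a point of $B$ whose bucket indices add up to $k$, if there is one.

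By translation invariance, these sums are given by one $(\min,+)$-convolution of the bucket minima. To run it on integers, clear denominators and pack $y+\nu x$, $x$ and, for $A$, the bucket index into one integer, in decreasing order of significance. The last field identifies the summands. Finally, repeat the procedure once with buckets of length $1/2$ and $\nu=0$.

\paragraph{Correctness} At scale $s$, two sums with the same index $k$ have scores that differ by less than $2^{s-1}$. An anchor for $s$ and $\nu$ is therefore the least sum with its index, and it is output. In the final run, the point output for the index of $z$ has score less than $x(z)+1$ and cost at most $y(z)$.

\paragraph{Running Time} The hulls take $\Ot(|A|+|B|)$ time. At scale $s$, the sequences have lengths $O(1+a/2^s)$ and $O(1+a'/2^s)$. If $2^s\le a$, then by \eqref{eq:rates} all the rates together take $\Ot(a(1+a')^{\rho-1})$ time and produce $\Ot(a)$ points. If $2^s>a$, the lengths are constant, so the time and the output size are $\Ot(w)$. The final run is within the same bounds.
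\end{proof}

\subsection{Moving to Anchors}
Rounding $r$ lists separately can raise the score by $r$. We now show that the loss with sketches is only $\xi=\Ot(1)$.

The main step is to move one of a few lists to an anchor while the others compensate. If this fails at some scale, then the lists tried so far can trade score against cost in both directions over a range of that size. This allows them to compensate at the next scale. The moves are used only in the analysis.

\begin{lemma}\label{lem:one}
Let $H=7(s^*+1)$, let $Y_1,\dots,Y_H$ be lists for pairwise disjoint sets of projects, and let $z_i\in Y_i$. Suppose that these points, together with some choice for the remaining projects, form a feasible selection of score at most $x^*+w$. Then there are points $z_i'\in Y_i$, at least one of which is an anchor of its list, such that
\[
\sum_iy(z_i')\le\sum_iy(z_i)\qquad\text{and}\qquad\sum_ix(z_i')\le\sum_ix(z_i)+2s^*+2 .
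\]
\end{lemma}
\begin{proof}
First replace $(z_i)$ by a choice of least total score among the choices whose total cost is no larger. This preserves the hypothesis.

A \emph{move} of a set $J\subseteq\{1,\dots,H\}$ is a vector $(u,v)\in\sum_{i\in J}(Y_i-z_i)$. Its cost change $v$ is an integer. By the replacement just made, no move has $u<0$ and $v\le0$. The current selection has cost at most $b$ and score at most $\bar x+2w$. So \eqref{eq:dual} shows that every move satisfies
\begin{equation}\label{eq:move}
v+\lambda u>-2\lambda w .
\end{equation}
We say that $J$ \emph{offers} a number $d$ at rate $\nu$ with loss $\ell$ if $J$ has a move $(u,v)$ with
\[
u\le d+\ell\qquad\text{and}\qquad v\le-\nu d+\tfrac12 .
\]
An offer of $d\ge0$ remains valid at every smaller rate, and an offer of $d\le0$ at every larger rate. Consider the following statement.
\begin{quote}
$(\mathrm A_s)$ There is a rate $\mu\in I_s$ at which $J_s=\{1,\dots,7s\}$ offers every $d\in[-2^s,2^s]$ with loss $2s+1$.
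\end{quote}
The zero move shows that $(\mathrm A_0)$ holds with $\mu=\nu_0$. We assume $(\mathrm A_s)$ and prove that either the conclusion of the lemma holds, or $s<s^*$ and $(\mathrm A_{s+1})$ holds. This suffices.

\paragraph{Jumps} Put $D=2^s$, and call the seven lists $Y_{7s+1},\dots,Y_{7s+7}$ \emph{fresh}. A \emph{jump} at rate $\nu$ is a move $(u,v)$ of a single fresh list with $D/2<|u|\le D$ and $v\le-\nu u$. It is a \emph{right} jump if $u>0$, and a \emph{left} jump otherwise. Right jumps remain jumps at smaller rates, and left jumps at larger rates. By \eqref{eq:move}, a jump satisfies $(\nu-\lambda)u<2\lambda w$. Hence
\begin{equation}\label{eq:jump}
\nu<\lambda(1+4w/D)\ \text{ for a right jump},\qquad \nu>\lambda(1-4w/D)\ \text{ for a left jump}.
\end{equation}
There is no left jump at rate $\nu_0$, since it would have $u<0$ and $v\le\nu_0D\le1/2$, and thus $v\le0$. It follows that there is no left jump at $\min\Lambda_s$ and no right jump at $\max\Lambda_s$.

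We use the following observation.
\begin{quote}
$(*)$ If $k\ge1$ distinct fresh lists have right jumps at rate $\nu$, then together with $J_s$ they offer every $d\in[0,kD/2]$ at rate $\nu$ with loss $2s+1$. The same holds for left jumps and $d\in[-kD/2,0]$.
\end{quote}
To see this, apply the jumps one at a time, starting from the zero move. The number $d$ lies between the score changes of two consecutive partial sums, and these differ by at most $D$. One of the two, say $p$, satisfies $(\mu-\nu)(d-p)\ge0$. The corresponding partial sum changes the cost by at most $-\nu p$. Add the move with which $J_s$ offers $d-p$. The score changes by at most $d+2s+1$ in total. The cost changes by at most $-\nu p-\mu(d-p)+\frac12\le-\nu d+\frac12$. This proves $(*)$.

Call a rate $\nu\in\Lambda_s$ \emph{right} if at least four fresh lists have a right jump at $\nu$, and \emph{left} if at least four have a left jump at $\nu$. Call it \emph{neutral} if it is neither.

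\paragraph{Case 1: no rate is neutral} The least rate in $\Lambda_s$ is right and the largest is not. Let $\nu$ be the largest right rate. Its successor $\nu^+$ in $\Lambda_s$ is left. Jumps exist and all widths are at most $2^{s^*-1}$, so $s<s^*$.

By $(*)$, the set $J_{s+1}$ offers all of $[0,2D]$ at rate $\nu$ and all of $[-2D,0]$ at rate $\nu^+$, with loss $2s+1$. Given $d\in[-2D,0]$, put $d'=d\nu/\nu^+$. Since $\nu/\nu^+\ge1-1/D$, we have $d\le d'\le\min\{0,d+2\}$. The offer of $d'$ at rate $\nu^+$ is therefore an offer of $d$ at rate $\nu$ with loss $2s+3$.

It remains to check that $\nu\in I_{s+1}$. We have $\nu\ge\nu_0$, and \eqref{eq:jump} gives $\nu<\lambda(1+5w/D)$. The bound $\nu\ge\lambda(1-5w/D)$ is trivial if $D\le5w$. Otherwise, \eqref{eq:jump} gives
\[
\nu\ge(1-1/D)\nu^+\ge\lambda(1-1/D)(1-4w/D)\ge\lambda(1-5w/D).
\]
Thus $(\mathrm A_{s+1})$ holds.

\paragraph{Case 2: some rate is neutral} Let $\nu$ be a neutral rate closest to $\mu$. At most six fresh lists have a jump at $\nu$, so some fresh list $Y_i$ has none. Let $(u,v)$ be the $\preceq_\nu$-least move of $Y_i$ among those with $|u|\le D$. Comparison with the zero move gives $v\le-\nu u$. Since this move is not a jump, $|u|\le D/2$. Every point of $Y_i$ whose score is within $D/2$ of $x(z_i)+u$ took part in the comparison. Hence $z_i+(u,v)$ is an anchor of $Y_i$.

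We now compensate for this move. Put
\[
\nu'=\begin{cases}\nu(1+1/D)&\text{if }u\ge0,\\ \nu/(1+1/D)&\text{if }u<0,\end{cases}
\qquad d=-u\nu/\nu' .
\]
Then $|d|\le D$ and $u+d\le|u|/D\le1/2$. We claim that $J_{s+1}\setminus\{i\}$ offers $d$ at rate $\nu'$ with loss $2s+1$.

Suppose that $u\ge0$, so that $d\le0$. If $\mu\le\nu'$, the claim follows from $(\mathrm A_s)$. Otherwise, since $\mu\le\max\Lambda_s$, the rate $\nu$ has a successor $\nu^+$ in $\Lambda_s$, and $\nu<\nu^+\le\nu'<\mu$. The rate $\nu^+$ is not neutral, by the choice of $\nu$. It is not right, because $\nu$ is not. So it is left, and the claim follows from $(*)$ applied to two fresh lists other than $Y_i$.

Suppose that $u<0$, so that $d>0$. If $\mu\ge\nu'$, the claim follows from $(\mathrm A_s)$. Otherwise, since $\mu\ge\min\Lambda_s$, the rate $\nu$ has a predecessor $\nu^-$, and $\mu<\nu'\le\nu^-<\nu$. By the same reasoning $\nu^-$ is right, and $(*)$ gives the claim.

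Apply $(u,v)$ together with the offered move. The score rises by at most $u+d+2s+1\le2s^*+2$. The cost rises by at most $-\nu u-\nu'd+\frac12=\frac12$. As the cost is an integer, it does not rise.
\end{proof}

\begin{lemma}\label{lem:all}
Let $Z_1,\dots,Z_r$ be lists for the parts of a partition of $P$, and let a sketch of each be given. Suppose that points $z_i\in Z_i$ form a feasible selection of score at most $x^*+w-\xi$. Then one can choose a point from each sketch so that these points form a feasible selection whose score is larger by at most $\xi$.
\end{lemma}
\begin{proof}
Initially, call every list \emph{free}. While there are $k\ge H$ free lists, divide them into $H$ groups, each of size at least $\lfloor k/H\rfloor\ge k/(2H)$. Apply Lemma~\ref{lem:one} to the Minkowski sums of the groups, and decompose each new point into points of the individual lists. By heredity, all the lists of some group are now at anchors. Fix their points, which belong to their sketches. These lists are no longer free.

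Each round multiplies $k$ by at most $1-1/(2H)$, so there are at most $2H\ln m+1$ rounds. Fewer than $H$ free lists then remain. Move each of them into its sketch, raising the score by at most $1$ and not raising the cost. The score rises in total by at most
\[
(2H\ln m+1)(2s^*+2)+H=28(s^*+1)^2\ln m+9(s^*+1)\le\xi .
\]
In particular, the hypothesis of Lemma~\ref{lem:one} holds in every round.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}
We first give algorithms for all $Q$-bounded instances, and then specialize them to the rules. Our randomized algorithms always return a feasible outcome and always meet their time bounds. They meet their approximation guarantees with probability at least $3/4$. Keeping the best of $k$ runs lowers the failure probability to at most $4^{-k}$.

\subsection{Additive Approximation}
Lemma~\ref{lem:all} immediately gives a deterministic algorithm.

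\begin{proposition}\label{prop:det}
For a feasible $Q$-bounded instance and $\eta\in(0,1]$, a feasible selection of score at most $x^*+\eta Q$ can be computed deterministically in $\Ot(T+(m/\eta)^\rho)$ time.
\end{proposition}
\begin{proof}
Unless Lemma~\ref{lem:greedy} finds an optimum, normalize as in Section~\ref{sec:sketch}. Place the sets $C_j$ at the leaves of a complete binary tree. At each internal node, store a sketch of the sum of the lists of its children. Applying Lemma~\ref{lem:all} once per level shows that the root holds a feasible point of score at most $x^*+L\xi$. A node above $g$ projects has width at most $gw$. By Lemma~\ref{lem:compute}, its level takes time $\Ot(T+(m/g)(gw)^\rho)\le\Ot(T+(mw)^\rho)$.
\end{proof}

With randomization, most of each list can be ignored. We use two facts from Hoeffding \cite[Theorems 2 and 4]{Hoe63} about a sum $\Sigma$ of $k$ numbers sampled without replacement. First, the expectation of a continuous convex function of $\Sigma$ is at most its value under sampling with replacement. Second, if all the numbers lie in $[-c,c]$, then
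\begin{equation}\label{eq:hoeffding}
\Pr\big[|\Sigma-\mathbb E\Sigma|>\theta\big]\le2\exp\big(-\theta^2/(2kc^2)\big).
\end{equation}

\begin{theorem}\label{thm:general}
Consider a feasible $Q$-bounded instance and $\eta\in(0,1]$, and let $\kappa=\min\{m,1+|x^*|/Q\}$. With probability at least $3/4$, a feasible selection of score at most $x^*+\eta Q$ can be computed in time
\[
\Ot\Big(T+\frac m\eta+\frac{\kappa^{\rho-1}m^{2-\rho}}{\eta^\rho}\Big)\ \le\ \Ot\Big(T+\frac m{\eta^\rho}\Big).
\]
\end{theorem}
\begin{proof}
Unless Lemma~\ref{lem:greedy} finds an optimum, normalize as in Section~\ref{sec:sketch}. Let $K$ be the largest power of two that is at most $\min\{m,1+|\bar x|/w\}$. By \eqref{eq:gap}, we have $K=O(\kappa)$ and $|x^*|\le\min\{mw,|\bar x|+w\}\le2Kw$. Put $M=2Lw$. The algorithm has two phases.

\paragraph{Phase 1} Partition the projects uniformly at random into $K$ \emph{blocks} of size $m/K$. For each block, build $L$ independent complete binary trees, each with the sets $C_j$ of the block at its leaves in uniformly random order.

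Compute a list for every internal node, from the bottom up. To do so, split the list of each child into \emph{cells}: repeatedly take the least remaining mass $a$, and form a cell with \emph{base} $a$ from all the remaining points of mass at most $(1+1/L)a$. At a node of depth $k$, where the root has depth $0$, call a pair of cells $A,B$ of its two children \emph{admissible} if their bases $a,a'$ satisfy
\begin{equation}\label{eq:admissible}
a,a'\le3M\qquad\text{and}\qquad aa'\le9LM^2/2^k .
\end{equation}
The list of the node is the union of the sketches of $A+B$ over the admissible pairs. The list of a block is the union of the lists at the roots of its $L$ trees.

\paragraph{Phase 2} The blocks are the nodes of level $0$. For $k=0,\dots,\log_2K-1$, process the $K/2^k$ nodes of level $k$ as follows. In each list, keep only the points $z$ with
\begin{equation}\label{eq:window}
|x(z)-2^k\bar x/K|\le3L^2M\,2^{\lceil k/2\rceil},
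\end{equation}
and split them into $O(L^2)$ cells of width at most $M2^{\lfloor k/2\rfloor}$. Arrange the nodes in a fresh, uniformly random order, and pair the first with the second, the third with the fourth, and so on. The pairs, numbered by position, are the nodes of level $k+1$. The list of such a node is the union of the sketches of $A+B$ over all cells $A$ and $B$ of its two children.

Return a feasible selection of least score among $G$ and the points of the last list.

\paragraph{Correctness of Phase 1} Fix an optimal selection $O$. The \emph{load} of a set of projects is the mass of $O$ on that set. The load $\Sigma$ of a block is a sum of numbers in $[0,w]$ with mean $|x^*|/K\le2w$. Using $e^\theta\le1+(e-1)\theta$ on $[0,1]$ and Hoeffding's comparison, we get $\mathbb E\,e^{\Sigma/w}\le e^{2(e-1)}<e^4$. The probability that some block has load above $M$ is thus at most $Ke^{4-2L}<0.01$. Assume that no block does.

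Call a tree \emph{good} if, at every internal node, the loads of the two children have product at most $LM^2/2^k$, where $k$ is the depth of the node. In a tree with $g\ge2$ leaves, two given projects have their lowest common ancestor at depth $k$ with probability $(g/2^{k+1})/(g-1)\le2^{-k}$. So the sum of the products over the nodes of depth $k$ has expectation at most $M^2/2^{k+1}$. By Markov's inequality and a union bound over fewer than $L$ depths, a tree is good with probability at least $1/2$. The probability that some block has no good tree is at most $K2^{-L}\le1/32$. Assume that every block has a good tree, and fix one for each block.

We now follow a feasible selection, called the \emph{trace}, up these trees. It starts as $O$. At height $i$, it consists of one point from the list of each node of that height. We maintain two properties:
\begin{itemize}
\item the score of the trace is at most $x^*+i\xi$;
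\item each of its points has mass at most $(1+1/L)^i$ times the load of its node.
\end{itemize}
Consider a node of height $i+1$, and let $A$ and $B$ be the cells that contain the trace points of its children. Since $(1+1/L)^i<3$ and the tree is good, the pair is admissible. Every point of $A+B$ has mass at most $1+1/L$ times the total mass of these two trace points. Apply Lemma~\ref{lem:all} to the lists $A+B$ of all the nodes of height $i+1$, in all the blocks at once. Its hypothesis holds because $(i+1)\xi\le L\xi\le w$. The result is the trace at height $i+1$.

At the end of Phase 1, the trace has a point of mass at most $3M$ in the list of each block.

\paragraph{Correctness of Phase 2} Condition on a successful Phase 1. If all the trace points at level $k$ satisfy \eqref{eq:window}, we obtain the trace at level $k+1$ from Lemma~\ref{lem:all}, applied as before to the sums of the cells that contain them. Otherwise the trace stops. We resolve all choices by a fixed rule, so the trace at level $k$ depends only on the first $k$ random orders.

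For a node $\tau$ of level $0$, let $\delta(\tau)$ be the score of its trace point. For a node of a higher level, let $\delta(\tau)$ be the score of its trace point minus the scores of the trace points of its children. If the trace has stopped before that level, put $\delta(\tau)=0$. By the bound on the widths of the cells, $|\delta(\tau)|\le3M2^{i/2}$ at level $i$. Let $\Delta_i$ be the sum of $\delta$ over level $i$.

For a node $\tau$ of level $k\ge i$, identified by its number, let $\Sigma_i(\tau)$ be the sum of $\delta$ over its descendants of level $i$. Suppose that $i<k$, and condition on the first $i$ orders. The values of $\delta$ at level $i$ are then fixed, and the descendants of $\tau$ form a uniformly random set of $2^{k-i}$ nodes of that level. By \eqref{eq:hoeffding}, the inequality
\begin{equation}\label{eq:conc}
|\Sigma_i(\tau)-2^k\Delta_i/K|\le3M\sqrt{2^{k+1}L}
\end{equation}
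fails with probability at most $2e^{-L}$. For $i=k$ it always holds, as its left side is at most $6M2^{k/2}$. There are at most $\sum_k(k+1)K/2^k\le4K$ pairs $(i,\tau)$. So \eqref{eq:conc} holds for all of them, except with probability at most $8Ke^{-L}<0.06$.

Assume that it does, and that the trace reaches level $k$. The score of the trace is $\sum_{i\le k}\Delta_i$. It is at least $x^*$ by feasibility and at most $x^*+L\xi$, so it is within $2w$ of $\bar x$. The trace point at a node $\tau$ of level $k$ has score $\sum_{i\le k}\Sigma_i(\tau)$. Since $k+1\le L$ and $L\ge5$, this score differs from $2^k\bar x/K$ by at most
\[
3ML\sqrt{2^{k+1}L}+2w\le3L^2M2^{k/2}.
\]
Hence \eqref{eq:window} holds, and the trace never stops.

The two phases apply Lemma~\ref{lem:all} a total of $\log_2m<L$ times. So the last list contains a feasible point of score at most $x^*+L\xi$, as required. The total failure probability is less than $1/4$.

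\paragraph{Running Time} The original scores are integers, so a list in Phase 1 has $\Ot(1)$ cells. A cell has width at most its base. By Lemma~\ref{lem:compute} and \eqref{eq:admissible}, every internal node has a list of size $\Ot(w)$. For an admissible pair at depth $k$ with $a\ge a'$,
\[
a(1+a')^{\rho-1}\le a+a^{2-\rho}(aa')^{\rho-1}=\Ot\big(w+w^\rho2^{-k(\rho-1)}\big).
\]
Each of the $KL$ trees has $2^k\le m/K$ nodes of depth $k$. Phase 1 therefore takes time
\[
\Ot\big(T+mw+K(m/K)^{2-\rho}w^\rho\big).
\]
In Phase 2, apart from reading input points, level $k$ takes time $\Ot\big((K/2^k)(2^{k/2}w)^\rho\big)\le\Ot(Kw^\rho)$, since $\rho\le2$. This is within the bound for Phase 1. Substituting $w=\Ot(1/\eta)$ and $K=O(\kappa)$ completes the proof.
\end{proof}

\subsection{The Rules \texorpdfstring{\crule}{Rc(S)} and \texorpdfstring{\caprule}{capped Rc(S)}}
These two rules maximize $q(S)$. Sreedurga \cite{Sre23} gives an $O(m^3t^*/\epsilon)$-time approximation scheme for them. We first delete the degrees that cost more than $b$. Every remaining degree belongs to a valid set, so $q_{\max}\le\OPT$. We assume that $q_{\max}>0$, since otherwise every valid set is optimal.

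\begin{theorem}\label{thm:utility}
Consider \crule\ or \caprule, and let $\beta=q_{\max}/\OPT\le1$. For $\epsilon,\eta\in(0,1]$, each of the following can be computed with probability at least $3/4$.
\begin{enumerate}
\item A valid set $S$ with $q(S)\ge(1-\epsilon)\OPT$, in $\Ot\big(nm+T+\beta(m/\epsilon+m^{2-\rho}/\epsilon^\rho)\big)$ time.
\item A valid set $S$ with $q(S)\ge\OPT-\eta\max_{P_j^t\in O}q_j^t$ for every optimal set $O$, in $\Ot(nm+T+m/\eta^\rho)$ time.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), apply Lemma~\ref{lem:greedy} with $Q=q_{\max}$. It gives a valid set $G$ with $q(G)\ge\OPT-Q$. Then $U=\max\{q(G),Q\}$ satisfies $\OPT/2\le U\le\OPT$. If $\epsilon U\ge Q$, return $G$. Otherwise apply Theorem~\ref{thm:general} with accuracy $\epsilon U/Q\ge\epsilon/(2\beta)$. The error is at most $\epsilon U\le\epsilon\OPT$. Since $\kappa\le2/\beta$, the running time is as stated.

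For (2), try every power of two $Q$ with $1\le Q<2q_{\max}$. Delete the degrees whose contribution exceeds $Q$, apply Theorem~\ref{thm:general} with accuracy $\eta/2$, and return the best set found. Let $O$ be an optimal set whose largest contribution $q'$ is as small as possible. In the run with $q'\le Q<2q'$, the set $O$ survives, and the error is at most $\eta Q/2\le\eta q'$.
\end{proof}

\subsection{The Rule \texorpdfstring{\drule}{for Distance Disutility}}
This rule minimizes $q(S)$. Here a contribution can be much larger than $\OPT$, which is why $\gamma$ is unbounded. Such degrees can be deleted once $\OPT$ is known up to a constant factor. We now prove our main result.

\begin{theorem}\label{thm:distance}
Consider \drule, and let $\bar\gamma=\min\{1,\gamma\}$. For $\epsilon,\eta\in(0,1]$, each of the following can be computed with probability at least $3/4$.
\begin{enumerate}
\item A valid set $S$ with $q(S)\le(1+\epsilon)\OPT$, in time
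\[
\Ot\Big(nm+T+\bar\gamma\Big(\frac m\epsilon+\frac{m^{2-\rho}}{\epsilon^\rho}\Big)\Big).
\]
\item A valid set $S$ with $q(S)\le\OPT+\eta\max_{P_j^t\in O}q_j^t$ for every optimal set $O$, in $\Ot(nm+T+m/\eta^\rho)$ time.
\end{enumerate}
The same guarantees can be met deterministically in $\Ot(nm+T+(m\bar\gamma/\epsilon)^\rho)$ and $\Ot(nm+T+(m/\eta)^\rho)$ time, respectively.
\end{theorem}
\begin{proof}
We have $\OPT=0$ exactly when every project has a degree of contribution $0$ and the cheapest such degrees fit in the budget. We test this first, and assume from now on that $\OPT\ge1$.

For each power of two $Q$ with $1\le Q<2q_{\max}$, form a restricted instance by deleting the degrees whose contribution exceeds $Q$. Discard the infeasible ones. Let $O$ be an optimal set whose largest contribution $q'$ is as small as possible. The restricted instance with $q'\le Q<2q'$ contains $O$. Applying Theorem~\ref{thm:general} with accuracy $\eta/2$ to every restricted instance, and returning the best set, therefore proves (2).

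For (1), apply Lemma~\ref{lem:greedy} to every restricted instance, and let $U$ be the least disutility found. Then
\[
\OPT\le U\le\OPT+2q'\le3\,\OPT .
\]
Now put $Q=\min\{q_{\max},U\}$, and delete from the original instance the degrees whose contribution exceeds $Q$. No optimal set uses them. Put $\beta=Q/U$. Since $U\ge\OPT\ge q_\sigma$, we have $\beta\le\bar\gamma$.

Let $\eta'=\epsilon/(3\beta)$, so that $\eta'Q=\epsilon U/3\le\epsilon\OPT$. If $\eta'\ge1$, Lemma~\ref{lem:greedy} already gives an error of at most $Q\le\epsilon\OPT$. Otherwise, apply Theorem~\ref{thm:general} with accuracy $\eta'$.

\paragraph{Running Time} Computing the contributions and $U$ takes $\Ot(nm+T)$ time. In the last step, $\kappa\le1+U/Q\le2/\beta$. Hence
\[
\frac m{\eta'}+\frac{\kappa^{\rho-1}m^{2-\rho}}{(\eta')^{\rho}}
=O\Big(\frac{\beta m}\epsilon+\beta^{1-\rho}m^{2-\rho}\frac{\beta^\rho}{\epsilon^\rho}\Big)
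=O\Big(\bar\gamma\Big(\frac m\epsilon+\frac{m^{2-\rho}}{\epsilon^\rho}\Big)\Big).
\]
The deterministic bounds follow by using Proposition~\ref{prop:det} in place of Theorem~\ref{thm:general}.
\end{proof}

\section{Summary}\label{sec:summary}
We gave randomized approximation schemes for the three NP-hard utilitarian rules for PB with multiple degrees of projects. For \drule, the running time is polynomial for every value of the variance coefficient, and its accuracy-dependent part is proportional to $\gamma$ when $\gamma<1$. For all three rules, an error of an $\eta$ fraction of one project can be achieved, up to logarithmic factors, at the price of one convolution of length $1/\eta$ per project. Ranged approval votes enter only through the contributions, so the results also apply to arbitrary nonnegative integer utilities or disutilities of the degrees in the form of Theorem~\ref{thm:general}.

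We do not claim that these bounds are optimal. In particular, we leave open whether the randomized bounds can be matched deterministically, and whether the factor $m$ in the additive guarantee can be removed when projects have many degrees.

\end{document}
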